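\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{Sharing Several Intermittent Bands: When the Equilibrium Is Unique and How Far Apart Equilibria Can Be}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectrum shared with an incumbent can be reclaimed at any time, and different bands need not be reclaimed together. We study Cournot competition among wireless Service Providers (SPs) that use $m$ intermittent open access bands and move interrupted traffic to their own proprietary bands. Inverse demand is concave and latencies are convex, all smooth and strictly monotone. Berry, Honig, Nguyen, Subramanian and Vohra state that the equilibrium is unique for one band, and remark that this extends to several bands with general availability. We show that a distribution of outages guarantees uniqueness if and only if the outages are nested, so that bands are always reclaimed in the same order. Every other distribution admits a market with a continuum of equilibria, even with linear demand and linear proprietary latencies. We then find how far apart two equilibria can be. The numbers of customers served differ by a factor of at most $3/2$ for two bands and $m-1$ for $m\ge3$. If proprietary latencies may depend on which bands are out, these constants are best possible whenever every outage pattern has positive probability, even with linear demand.
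\end{abstract}

\section{Introduction}
Regulators have opened a number of government bands to commercial wireless service on the condition that the incumbent may take them back at any time. As more such bands are opened, a Service Provider (SP) will carry traffic in several of them. Different bands have different incumbents, and one incumbent may occupy some channels while leaving others free, so the bands will not all disappear together. An economic assessment of sharing compares the market equilibria that arise under different policies. Such a comparison presumes that the policy determines the equilibrium.

This paper asks when that presumption holds in the model of Berry, Honig, Nguyen, Subramanian and Vohra \cite{BHNSV}. There, each SP chooses how many customers to serve on its proprietary band and on a shared band. Customers care about price plus expected latency. When the shared band is reclaimed, its traffic moves to the proprietary bands. Theorem~6.1 of \cite{BHNSV} states that the equilibrium is unique for concave inverse demand and convex latencies. A remark following its proof extends the claim to several shared bands with a general distribution of availability.\footnote{References are to the arXiv version of \cite{BHNSV}. The remark does not write out the payoffs for several bands. We apply the off-loading rule of that paper to each band.}

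We find that the extension holds precisely when the outages are \emph{nested}, meaning that the bands are always reclaimed in one fixed order. For every other distribution, including two bands that fail independently, we construct markets with a continuum of equilibria. In one construction there are only two SPs. In another, demand and all proprietary latencies are linear, as in the basic model of \cite{BHNSV}, and only the open access latencies are curved.

The reason is diversification. When two bands can fail separately, an SP can take one customer off its proprietary band and add one to \emph{each} shared band without raising its proprietary load in either single outage. It then occupies two units of shared capacity to gain one customer. A rival that relies entirely on the shared bands would serve two customers with that capacity. The total served therefore depends on who occupies the shared bands, and either arrangement can sustain itself.

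How much can the choice of equilibrium matter? With $m$ bands, the numbers of customers served in two equilibria differ by a factor of at most $3/2$ if $m=2$, and at most $m-1$ if $m\ge3$. Neither constant can be improved for any distribution in which all outage patterns occur. The markets that show this have linear demand, so consumer surplus varies across their equilibria by factors approaching $9/4$ and $(m-1)^2$. They have many SPs, and their proprietary latencies depend on which bands are out, as in the general model of \cite{BHNSV}.

\subsection{Related work}
Cournot competition with congestion was studied by Perakis and Sun \cite{PS}, and intermittency was added in \cite{BHNSV}, which is the paper closest to ours. Mu and Berry \cite{MB} study the efficiency gained by pooling bands with independent availability.

The game is related to atomic splittable congestion games. Uniqueness holds for those games on parallel links \cite{ORS}, and the networks that guarantee it are characterized in \cite{RS,BFHH}. Harks and Timmermans \cite{HT} prove uniqueness for a class of polymatroid strategy sets, and show that non-matroid set systems can be embedded in games with several equilibria. Harks \cite{H2} extends uniqueness to all polymatroids and discusses discrete convex objectives. In \cite{H1} he characterizes the cost classes that give uniqueness for all convex strategy sets. Our proof for nested outages adapts the exchange argument of \cite{ORS,HT,H2}.

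Our main contributions are the converse and the sharp constants. The counterexamples just cited choose a network, an embedding or the strategy sets to suit the purpose. Here all SPs have the same options and the outage distribution is prescribed. We do borrow the device of fitting steep convex latencies to prescribed flows from \cite{RS,BFHH}. It works because a change in slope matters more to a large player than to a small one, an effect also used in the hardness results of Hajiaghayi and Mahdavi \cite{HM}. Our upper bound uses Rockafellar's decomposition into elementary vectors \cite{Rock}. We know of no earlier bound on the ratio between equilibria in this model.

Section~\ref{sec:model} gives the model. Sections~\ref{sec:nested} and \ref{sec:non} treat nested and non-nested outages, and Section~\ref{sec:gap} bounds the distance between equilibria. Section~\ref{sec:conc} concludes. The longer proofs are in the appendix.

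\section{The Model}\label{sec:model}
There are $N$ SPs and $m$ open access bands, indexed by $[m]=\{1,\dots,m\}$. The set of unavailable bands is $S\subseteq[m]$ with probability $\pi_S$. Band $k$ is available with probability $\alpha_k=\sum_{S\not\ni k}\pi_S$, which we assume is positive.

Before $S$ is known, SP $i$ chooses a vector $q_i=(x_i,w_{i1},\dots,w_{im})\ge0$. Here $x_i$ is its traffic on its proprietary band and $w_{ik}$ is its traffic on band $k$. We index coordinates by $0,\dots,m$, with unit vectors $e_0,\dots,e_m$. For $g\in\R^{m+1}$ define the linear forms
\[
t_S(g)=g_0+\sum_{k\in S}g_k,\qquad y(g)=\sum_{k=0}^m g_k .
\]
Interrupted traffic moves to the proprietary band, so the load on that band in state $S$ is $t_S(q_i)$. Let $y_i=y(q_i)$, $Y=\sum_i y_i$ and $Z_k=\sum_i w_{ik}$.

The delivered price is $P(Y)$. Band $k$ has latency $L_k(Z_k)$ when it is available, and we write $G_k=\alpha_kL_k$. The proprietary band of SP $i$ has latency function $\ell_{i,S}$ in state $S$. The dependence on $S$ is allowed in \cite{BHNSV} because some of an SP's licensed spectrum may itself be intermittent. Each customer pays the delivered price less the expected latency, so the revenue of SP $i$ is
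\begin{equation}\label{eq:R}
R_i=y_iP(Y)-\sum_S\pi_S\,t_S(q_i)\,\ell_{i,S}\big(t_S(q_i)\big)-\sum_{k=1}^m w_{ik}G_k(Z_k).
\end{equation}
For $m=1$ this is the general model of \cite{BHNSV}.

A \emph{market} for $\pi$ consists of a number of SPs together with these functions, all continuously differentiable on $[0,\infty)$. We require $P$ to be concave and strictly decreasing, and every latency to be nonnegative, convex and strictly increasing. Their derivatives are then nonzero at positive arguments. A latency is \emph{linear} if it has the form $t/B$ for a bandwidth $B>0$. An \emph{equilibrium} is a pure Nash equilibrium.

\subsection{Equilibrium Conditions}
Define
\[
\mu_i=P(Y)+y_iP'(Y),\qquad M_{ik}=G_k(Z_k)+w_{ik}G_k'(Z_k),\qquad f_{i,S}(t)=\ell_{i,S}(t)+t\ell_{i,S}'(t).
\]
Each $f_{i,S}$ is increasing. The derivative of $R_i$ when $q_i$ moves in direction $g$ is
\begin{equation}\label{eq:grad}
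\partial_gR_i=\mu_i\,y(g)-\sum_{k=1}^m M_{ik}g_k-\sum_S\pi_Sf_{i,S}\big(t_S(q_i)\big)\,t_S(g).
\end{equation}
Revenue is concave in $q_i$. Hence a profile is an equilibrium if and only if $\partial_gR_i\le0$ for every $i$ and every feasible direction $g$.

Since $P$ is eventually negative, very large quantities earn less than serving nobody, and we may restrict each SP to a compact convex set. A game with such strategy sets and continuous payoffs, each concave in the player's own strategy, has an equilibrium \cite{Rosen}. So every market has one.

\subsection{Comparing Two Equilibria}
Say that $g$ \emph{conforms} to $\Delta\in\R^{m+1}$ if $\Lambda(g)\ne0$ implies $\Lambda(g)\Lambda(\Delta)>0$ whenever $\Lambda$ is a coordinate, the form $y$, or a form $t_S$ with $\pi_S>0$. The next lemma says that each part of an SP's change between two equilibria needs a cause. The SP either serves fewer customers, adds traffic to a band whose load has fallen, or removes traffic from a band whose load has risen.

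\begin{lemma}\label{lem:sign}
Let $q$ and $\hat q$ be equilibria with $\hat Y\ge Y$, and let $g\neq0$ conform to $\hat q_i-q_i$. Then
\begin{equation}\label{eq:cause}
y(g)<0,\qquad\text{or}\qquad g_k(\hat Z_k-Z_k)<0\ \text{ for some }k\in[m].
\end{equation}
\end{lemma}
\begin{proof}
By conformity, $g$ is feasible at $q_i$ and $-g$ is feasible at $\hat q_i$. Thus $\partial_gR_i(q)\le0\le\partial_gR_i(\hat q)$. Conformity also shows that the last sum in \eqref{eq:grad} is at least as large at $\hat q$ as at $q$. Therefore
\begin{equation}\label{eq:diff}
(\hat\mu_i-\mu_i)\,y(g)+\sum_{k=1}^m(M_{ik}-\hat M_{ik})g_k\ge0 .
\end{equation}
Suppose that \eqref{eq:cause} fails. If $y(g)\neq0$, then $y(g)>0$, so $\hat y_i>y_i$ and $\hat\mu_i<\mu_i$. If $g_k>0$, then $\hat w_{ik}>w_{ik}$ and $\hat Z_k\ge Z_k$, so $\hat M_{ik}>M_{ik}$. Likewise $g_k<0$ gives $\hat M_{ik}<M_{ik}$. At least one of $y(g),g_1,\dots,g_m$ is nonzero, so the left side of \eqref{eq:diff} is negative, a contradiction.
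\end{proof}

\subsection{Welfare Measures}
We compare equilibria by the total traffic $Y$. Consumer surplus, $\int_0^Y(P(z)-P(Y))\,dz$, is strictly increasing in $Y$, and equals $Y^2/2$ when $P(Y)=1-Y$.

A market with $P(Y)=p_0-Y$ and $p_0>0$ can be put in this form by a change of units. Divide all quantities by $p_0$ and replace each latency $\ell(t)$ by $\ell(p_0t)/p_0$. This preserves equilibria and leaves linear latencies unchanged.

\section{Nested Outages}\label{sec:nested}
Call $\pi$ \emph{nested} if any two sets $S,T$ of positive probability satisfy $S\subseteq T$ or $T\subseteq S$. This covers a single band, bands that are reclaimed together, and an incumbent that takes a random number of channels in a fixed order.

\begin{theorem}\label{thm:nested}
If $\pi$ is nested, then every market for $\pi$ has exactly one equilibrium.
\end{theorem}

The proof is in Appendix~\ref{app:nested}. With nested outages, any change in an SP's strategy splits into conforming steps that add a customer, drop a customer, or move a customer between two bands. Steps of these kinds that satisfy \eqref{eq:cause} cannot add up to an increase in total traffic.

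The case $m=1$ confirms Theorem~6.1 of \cite{BHNSV} for strictly monotone demand and latencies. A separate proof is useful even there. The argument in \cite{BHNSV} treats the quadratic form $z\mapsto(\mathbf 1^Tz)(v^Tz)$ as nonnegative for $v\ge0$, and this fails for $v=(1,0)$ and $z=(1,-2)$.

\section{Non-Nested Outages}\label{sec:non}
Theorem~\ref{thm:nested} extends to no other distribution.

\begin{theorem}\label{thm:non}
Suppose that $\pi$ is not nested. Then there is a market for $\pi$ with a continuum of equilibria, no two of which have the same total traffic. Every proprietary latency in it is linear and independent of $S$. The market can be chosen to satisfy either one of the following conditions:
\begin{enumerate}
\item[(a)] there are two SPs;
\item[(b)] $P(Y)=1-Y$, and the SPs form two groups of identical providers.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:non}. Only two open access bands carry traffic, and any others are given a latency too high for them to be used. In (b) the latencies of those two bands vanish at zero load, and the number of SPs depends on $\pi$. All functions are smooth with nonzero derivative at zero, so the markets meet both of the derivative conditions in Theorem~6.1 of \cite{BHNSV}.

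At one end of the continuum, the large SPs leave the shared bands to the small SPs. Along it, the large SPs diversify into the shared bands and displace the small ones. Both shared bands become more congested, while the total number of customers falls.

In (b) only the open access latencies are curved. Curving only the demand, or only the proprietary latencies, is not enough.

\begin{prop}\label{prop:lin}
Let $\pi$ be arbitrary and let all open access latencies be linear. If $P$ is affine, or if all proprietary latencies are linear, then the equilibrium is unique.
\end{prop}

The proof is in Appendix~\ref{app:lin}. For affine $P$ it is the potential function argument of \cite{BHNSV}.

\subsection{Numerical Example}
The following example shows that Proposition~\ref{prop:lin} fails if both alternatives are dropped. Two bands are independently available with probability $1/2$, and $L_k(Z)=2Z$. The inverse demand is
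\[
P(Y)=\min\{2270-Y/20,\ 8480-13Y\}.
\]
One large SP has latency $t/2+8(t-180)^+$ in every state, where $c^+=\max\{c,0\}$. There are 160 small SPs, each with latency $4100+2t$. The two corners in these functions can be rounded off without changing any value or derivative used below.

The large SP has $f(t)=t$ for $t<180$ and $f(t)=17t-1440$ for $t>180$. A small SP has $f(t)=4100+4t$. At a strategy $(x,w,w)$, with load $Z$ on each band, \eqref{eq:grad} gives
\begin{align*}
\partial R/\partial x&=\mu-\tfrac14\big[f(x)+2f(x+w)+f(x+2w)\big],\\
\partial R/\partial w_k&=\mu-(Z+w)-\tfrac14\big[f(x+w)+f(x+2w)\big].
\end{align*}
The table verifies two equilibria.
\begin{center}
\begin{tabular}{|c|c|l|c|c|c|c|}\hline
$Y$&$Z$&SP&strategy&$\mu$&$\partial R/\partial x$&$\partial R/\partial w_k$\\\hline
400&200&large&$(0,200,200)$&2230&$-90$&0\\
&&small&$(0,0,0)$&2250&$-1850$&0\\\hline
480&160&large&$(160,0,0)$&160&0&$-80$\\
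&&small&$(0,1,1)$&2214&$-1890$&0\\\hline
\end{tabular}
\end{center}
One finding of \cite{BHNSV} is that a sufficiently large SP vacates the open access band. With two independent bands, the same SP can vacate the shared spectrum in one equilibrium and be its only user in another. Here the market serves 20\% more customers when it vacates.

\section{The Distance Between Equilibria}\label{sec:gap}
We now determine how large such a difference can be. Let
\[
\rho_2=\tfrac32,\qquad \rho_m=m-1\quad\text{for } m\ge3 .
\]

\begin{theorem}\label{thm:upper}
For $m\ge2$ and any $\pi$, any two equilibria of a market satisfy $\hat Y\le\rho_mY$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $m\ge2$ and suppose that $\pi_S>0$ for all $S\subseteq[m]$. For every $\rho\in[1,\rho_m)$ there is a market for $\pi$ with $P(Y)=1-Y$ that has two equilibria with $\hat Y>\rho Y>0$. Its proprietary latencies depend on $S$.
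\end{theorem}

The proofs are in Appendices~\ref{app:upper} and \ref{app:lower}. In Theorem~\ref{thm:lower} the number of SPs depends on $\rho$, and the latencies are positive at zero load. The two theorems have the following implications.
\begin{enumerate}
\item The upper bound depends only on the number of bands. It does not involve the number of SPs, the outage probabilities, or the curvature of any function.
\item For linear demand and independent bands with $0<\alpha_k<1$, the supremum of the ratio of consumer surplus between two equilibria is exactly $9/4$ for two bands and $(m-1)^2$ for $m\ge3$.
\item High reliability does not improve the worst case, and neither does being nearly nested. Mixing a nested distribution with any positive amount of the uniform distribution raises the worst-case ratio from $1$ to $\rho_m$.
\end{enumerate}

\section{Conclusions}\label{sec:conc}
When interrupted traffic returns to proprietary spectrum, nested outages are exactly the ones that guarantee a unique Cournot equilibrium. Reclaiming channels in a fixed order therefore makes the outcome predictable for all concave demands and convex latencies in our class. With independent outages, the number of customers served can vary across equilibria by a factor linear in the number of bands.

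Several questions remain. We have not determined the worst-case ratio when proprietary latencies are independent of the outage, or when the number of SPs is fixed. We have not studied which equilibria are reached by learning. It would also be useful to know what changes when interrupted traffic may move to another open access band.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:nested}}\label{app:nested}
We begin with notation that applies to any $\pi$. Let $q,\hat q$ be equilibria with $\hat Y\ge Y$, and put $\Delta_i=\hat q_i-q_i$. Define
\[
D=\{k\in[m]:\hat Z_k<Z_k\},\qquad U=[m]\setminus D,\qquad F(g)=g_0+\sum_{k\in U}g_k .
\]
Then
\begin{equation}\label{eq:F}
\sum_iF(\Delta_i)=\hat Y-Y+\sum_{k\in D}(Z_k-\hat Z_k).
\end{equation}
Call $g$ \emph{simple} if it is a positive multiple of $e_k$, $-e_k$ or $e_k-e_l$, with $k\ne l$ in $\{0,\dots,m\}$. If $g$ is simple and $F(g)>0$, then it is a positive multiple of $e_k$ or $e_k-e_l$ with $k\notin D$ and $l\in D$. Such a vector violates \eqref{eq:cause}. Hence
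\begin{equation}\label{eq:simple}
F(g)\le0\quad\text{for every simple $g$ that satisfies \eqref{eq:cause}.}
\end{equation}

Now let $\pi$ be nested. Label the bands so that every set of positive probability is $\{1,\dots,j\}$ for some $j\ge0$. Consider the path with nodes $0,1,\dots,m+1$, and send the signed flow $\Delta_{i0}+\dots+\Delta_{ij}$ from node $j$ to node $j+1$. Node $k\le m$ then has net supply $\Delta_{ik}$. The graph has no cycles, so the flow is a sum of path flows, each running from a supply node to a demand node in the direction of the flow.

A path from $k$ to $l$ corresponds to the simple vector $e_k-e_l$, where $e_{m+1}=0$. Its nonzero coordinates and partial sums have the same signs as those of $\Delta_i$, so it conforms to $\Delta_i$. Lemma~\ref{lem:sign} and \eqref{eq:simple} now give $F(\Delta_i)\le0$ for every $i$. By \eqref{eq:F}, $\hat Y=Y$ and $D=\emptyset$. Exchanging $q$ and $\hat q$ gives $\hat Z_k=Z_k$ for all $k$.

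If $q\neq\hat q$, then $\sum_iy(\Delta_i)=0$ implies that some nonzero $\Delta_i$ has $y(\Delta_i)\ge0$. This contradicts Lemma~\ref{lem:sign} with $g=\Delta_i$. \qed

\subsection{Proof of Theorem \ref{thm:non}}\label{app:non}
Since $\pi$ is not nested, there are two bands, say 1 and 2, each of which is sometimes out while the other is available. For $k\in\{1,2\}$ write $-k$ for the other band. Let $\gamma_k>0$ be the probability that $k$ is out and $-k$ is available, and let $\gamma$ be the probability that both are out. Put $\bar\alpha_k=1-\alpha_k=\gamma_k+\gamma$. Once $P$ is chosen, each further band is given $G_k(Z)=P(0)+1+Z$. By \eqref{eq:grad}, no SP uses it.

A large SP has proprietary latency $ht/2$, with $h\in(0,1)$ chosen below, and plays $(x,u_1,u_2)$. A small SP has latency $t/2$ and plays $(0,v_1,v_2)$. Write $p=P(Y)$, $a=-P'(Y)$, $\lambda_k=G_k(Z_k)$ and $b_k=G_k'(Z_k)$. A nonnegative profile of this form is an equilibrium if, for $k=1,2$,
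\begin{align}
p-a(x+u_1+u_2)&=h(x+\bar\alpha_1u_1+\bar\alpha_2u_2),\label{E1}\\
\lambda_k+b_ku_k&=h(\alpha_kx+\gamma_{-k}u_{-k}),\label{E2}\\
p-a(v_1+v_2)-\lambda_k-b_kv_k&=\gamma_kv_k+\gamma(v_1+v_2),\label{E3}\\
\lambda_1+b_1v_1&<\gamma_2v_2.\label{E4}
\end{align}
Indeed, \eqref{E1} and \eqref{E2} say that \eqref{eq:grad} vanishes for a large SP in the directions $e_0$ and $e_k-e_0$. For a small SP, \eqref{E3} says that it vanishes in direction $e_k$, and \eqref{E4} that it is negative in direction $e_0-e_1$.

We construct a curve of solutions, indexed by $s$, and define $P$ and $G_k$ along it. Dots denote derivatives in $s$.

\paragraph{The starting point.}
At $s=0$ take
\[
x=1,\qquad u_1=u_2=0,\qquad a=1,\qquad p=1+h,\qquad\lambda_k=h\alpha_k .
\]
Then \eqref{E1} and \eqref{E2} hold. When $h=b_1=b_2=0$, \eqref{E3} becomes the nonsingular system $(1+\gamma)(v_1+v_2)+\gamma_kv_k=1$. Its solution is a positive multiple of $(\gamma_2,\gamma_1)$ and satisfies \eqref{E4}. By continuity we can fix $h$ so small that, for all $b_1,b_2\in[0,h]$, the system \eqref{E3} has a positive solution satisfying \eqref{E4}.

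The two cases use different constants $\zeta>0$ and $0<\theta<\min\{\gamma_1,\gamma_2\}\le\frac12$. Given these, take at $s=0$
\[
b_k=\frac{h(\gamma_{-k}-\theta\alpha_k)}{1+\zeta}\in(0,h\gamma_{-k}),
\]
and let $v^0$ be the corresponding solution of \eqref{E3}. The matrix
\[
A=\begin{pmatrix}-b_1&h\gamma_2\\h\gamma_1&-b_2\end{pmatrix}
\]
has negative determinant, so all entries of $A^{-1}$ are positive. With $\alpha=(\alpha_1,\alpha_2)^T$ and $b=(b_1,b_2)^T$,
\begin{equation}\label{eq:A1}
A\mathbf 1=\theta h\alpha+\zeta b .
\end{equation}

Both curves will satisfy $\dot Z_k=\zeta$ and $\dot\lambda_k=\zeta b_k$. Differentiating \eqref{E1}--\eqref{E3} at $s=0$ then gives
\begin{align}
\dot p-\dot a&=(1+h)\dot x+\textstyle\sum_k(1+h\bar\alpha_k)\dot u_k,\label{D1}\\
A\dot u&=\zeta b-h\alpha\dot x,\label{D2}\\
v_k\dot b_k&=\dot p-\zeta b_k-\dot a(v_1+v_2)-(1+\gamma)(\dot v_1+\dot v_2)-(b_k+\gamma_k)\dot v_k.\label{D3}
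\end{align}
By \eqref{eq:A1}, the values $\dot x=-\theta$ and $\dot u=\mathbf 1$ satisfy \eqref{D2}. For these values the right side of \eqref{D1} is
\[
c=2-\theta+h(\bar\alpha_1+\bar\alpha_2-\theta)>1 .
\]

\paragraph{(a) Two SPs.}
Take one SP of each kind, any admissible $\theta$, and $\zeta=\theta/4$. Prescribe
\[
x=1-\theta s,\qquad Z_k=v_k^0+\zeta s,\qquad v_k=Z_k-u_k .
\]
Then $Y=x+Z_1+Z_2$ has $\dot Y=-\theta/2$.

Regard \eqref{E2}, \eqref{E1}, \eqref{E3} as equations for $u$, $a$, $b$, with parameters $(s,p,\lambda)$. Since $u=0$ at the starting point, the Jacobian there is block triangular. Its diagonal blocks are $-A$, $-1$ and $-\mathrm{diag}(v^0)$, so it is nonsingular. The implicit function theorem gives $u,a,b$ as smooth functions of $(s,p,\lambda)$. Let $p(s)$ and $\lambda(s)$ be the local solution of the differential equations
\[
\dot p=a\theta/2,\qquad\dot\lambda_k=\zeta b_k
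\]
from the starting point. Note that $\dot p=-a\dot Y$.

At $s=0$, \eqref{D2} gives $\dot u=\mathbf 1$, so $\dot v_k=\zeta-1<0$. Next, \eqref{D1} gives $\dot a=\theta/2-c<0$. Finally \eqref{D3} gives $v_k\dot b_k>\theta/2-\zeta b_k>0$.

\paragraph{(b) Linear demand.}
Take $n$ large SPs, $\zeta=1$, and
\[
\theta=\frac{4+h(\bar\alpha_1+\bar\alpha_2)}{n+1+h},
\]
where $n\ge2$ is large enough that $\theta<\min\{\gamma_1,\gamma_2\}$. This choice gives $n\theta-2=c$, and it fixes the starting values of $b$ and $v^0$. Take $n'$ small SPs, with $n'$ so large that
\begin{equation}\label{eq:nprime}
n'v_k^0\,b_k(0)>\lambda_k(0),\qquad k=1,2.
\end{equation}
Set
\[
a\equiv1,\quad Z_k=n'v_k^0+s,\quad v_k=\frac{Z_k-nu_k}{n'},\quad Y=nx+Z_1+Z_2,\quad p=p_0-Y,
\]
where $p_0$ makes $p=1+h$ at the starting point.

Regard \eqref{E1}--\eqref{E3} as equations for $(x,u)$ and $b$, with parameters $(s,\lambda)$. The Jacobian at the starting point is again block triangular, and the block for $b$ is $-\mathrm{diag}(v^0)$. A vector $(\tilde x,\tilde u)$ in the kernel of the other block satisfies
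\[
A\tilde u=-h\alpha\tilde x,\qquad (n+1+h)\tilde x+\sum_k(1+h\bar\alpha_k)\tilde u_k=0 .
\]
If $\tilde x=0$, then $\tilde u=0$. Otherwise scale so that $\tilde x=-\theta$. Then \eqref{eq:A1} gives $\tilde u=\mathbf 1-A^{-1}b<\mathbf 1$, and so
\[
\sum_k(1+h\bar\alpha_k)\tilde u_k<2+h(\bar\alpha_1+\bar\alpha_2)<(n+1+h)\theta,
\]
a contradiction. Thus $x,u,b$ are smooth functions of $(s,\lambda)$, and we let $\lambda(s)$ solve $\dot\lambda_k=b_k$.

Here $\dot p=-n\dot x-2$ and $\dot a=0$. The values $\dot x=-\theta$ and $\dot u=\mathbf 1$ solve \eqref{D1} and \eqref{D2}, and by nonsingularity they are the only solution. Hence at $s=0$ we have $\dot Y=-c<0$ and $\dot v_k=(1-n)/n'<0$. By \eqref{D3}, $v_k\dot b_k>c-b_k>0$.

\paragraph{Completing the market.}
In both cases, on a short interval $[0,s_0]$ the quantities are nonnegative, \eqref{E1}--\eqref{E4} hold, $a,b_k,\dot b_k>0$, and $\dot Y<0$. In case (a) also $\dot a<0$.

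Define $G_k(Z_k(s))=\lambda_k(s)$. Then $G_k'=b_k>0$ and $G_k''=\dot b_k/\zeta>0$. Extend $G_k'$ to a smooth, positive, nondecreasing function on $[0,\infty)$. Its integral over $[0,Z_k(0)]$ can be given any value in $(0,b_k(0)Z_k(0))$. So we can arrange $G_k(0)\ge0$, and in case (b) we can arrange $G_k(0)=0$ by \eqref{eq:nprime}.

In case (a) define $P(Y(s))=p(s)$. Then $P'=-a<0$ and $P''=-\dot a/\dot Y<0$, and we extend $-P'$ in the same way. In case (b) we have $P(Y)=p_0-Y$, and we change units.

Every $s\in[0,s_0]$ now gives an equilibrium of one and the same market, and $Y(s)$ is strictly decreasing. \qed

\subsection{Proof of Proposition \ref{prop:lin}}\label{app:lin}
Write $G_k(Z)=c_kZ$, and define
\[
\Phi_{p,a}(q)=pY-\frac a2\sum_iy_i^2-\sum_{i,S}\pi_St_S(q_i)\ell_{i,S}\big(t_S(q_i)\big)-\sum_k\frac{c_k}2\Big(Z_k^2+\sum_iw_{ik}^2\Big).
\]
This function is concave for $a\ge0$ and strictly concave for $a>0$. If $P(Y)=p_0-aY$, then \eqref{eq:grad} shows that the equilibria are the maximizers of $\Phi_{p_0,a}-aY^2/2$ over nonnegative profiles. There is only one.

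Now let the proprietary latencies be linear. By \eqref{eq:grad}, an equilibrium $q$ maximizes $\Phi_{p,a}$ for $p=P(Y)$ and $a=-P'(Y)$. All terms other than $pY$ are homogeneous quadratics, so optimality along the ray through $q$ gives $\Phi_{p,a}(q)=pY/2$.

Suppose that $\hat q$ is an equilibrium with $\hat Y>Y$. Then $\hat p<p$ and $\hat a\ge a$. Also $\hat p>0$, since $\hat a>0$ and $\Phi_{\hat p,\hat a}(\hat q)\ge0$. With $r=p/\hat p>1$,
\[
pY/2\ \ge\ \Phi_{p,a}(r\hat q)\ \ge\ r^2\Phi_{\hat p,\hat a}(\hat q)\ =\ rp\hat Y/2,
\]
a contradiction. So all equilibria have the same $Y$. If it is positive they maximize the same strictly concave function, and otherwise they are all zero. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}
We may assume $\hat Y\ge Y$, and we use the notation of Appendix~\ref{app:nested}. Let $\mathcal L$ consist of the coordinates and the forms $t_S$ for all $S\subseteq[m]$. Call $g\ne0$ \emph{elementary} if the forms in $\mathcal L$ that vanish at $g$ have common kernel $\R g$.

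Consider the vectors at which every form in $\mathcal L$ either vanishes or has the same sign as at $\Delta_i$. They form a polyhedral cone inside an orthant, so $\Delta_i$ is a sum of vectors on its extreme rays. Each such vector $g$ is elementary. Indeed, if $g^*$ lies in the common kernel, then $g\pm\varepsilon g^*$ lie in the cone for small $\varepsilon$, which forces $g^*\in\R g$. Each $g$ also conforms to $\Delta_i$, and so satisfies \eqref{eq:cause}.

Let $\nu(g)=\sum_{k=0}^m(-g_k)^+$. This function is additive on an orthant, and $\nu(\Delta_i)\le y_i$ because $q_i,\hat q_i\ge0$. We will show that
\begin{equation}\label{eq:key}
F(g)\le(\rho_m-1)\,\nu(g)
\end{equation}
for every elementary $g$ that satisfies \eqref{eq:cause}. Summing over all terms of all the decompositions and using \eqref{eq:F} then gives $\hat Y-Y\le(\rho_m-1)Y$. By \eqref{eq:simple} we may assume that $g$ is not simple.

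\paragraph{Two bands.}
An elementary vector with a zero coordinate is simple, since on a coordinate plane the forms in $\mathcal L$ reduce to the other two coordinates and their sum. If no coordinate is zero, two of $g_0+g_1$, $g_0+g_2$ and $g_0+g_1+g_2$ vanish, and these must be the first two. So $g$ is a multiple of $(-1,1,1)$.

For $g=(-1,1,1)$, condition \eqref{eq:cause} forces $D\neq\emptyset$, and then $F(g)=|U|-1\le0$. For $g=(1,-1,-1)$ we have $F(g)\le1=\nu(g)/2$.

\paragraph{Three or more bands.}
Write $\nu=\nu(g)$. Suppose that $g_l>0$ for some $l\in\{0,\dots,m\}$. Since $e_l\notin\R g$, some form in $\mathcal L$ vanishes at $g$ but not at $e_l$. It must be a form $t_S$ that involves coordinate $l$. The positive terms in $t_S(g)=0$ sum to at most $\nu$, and every $t_S$ involves coordinate $0$. It follows that $g_0^++g_l^+\le\nu$ for every $l\in[m]$. Hence, for any $J\subseteq[m]$,
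\begin{equation}\label{eq:pos}
g_0^++\sum_{l\in J}g_l^+\le\max\{1,|J|\}\,\nu .
\end{equation}

If $y(g)<0$, then the positive coordinates of $g$ sum to less than $\nu$, and $F(g)<\nu\le(m-2)\nu$. So assume $y(g)\ge0$, and let $J=\{l\in U:g_l>0\}$. If $|J|\le m-2$, then \eqref{eq:pos} gives \eqref{eq:key}.

Otherwise, take a band $k$ with $g_k(\hat Z_k-Z_k)<0$, which exists by \eqref{eq:cause}. It is not in $J$, so $J=[m]\setminus\{k\}$ and $D\subseteq\{k\}$. If $k\in D$, then $g_k>0$. Thus no negative coordinate of $g$ lies in $D$, and
\[
F(g)=g_0^++\sum_{l\in J}g_l-\nu\le(m-1)\nu-\nu .
\]
This is \eqref{eq:key}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We first reduce the construction to one inequality for each SP. Fix convex, strictly increasing, continuously differentiable functions $G_k\ge0$. For a profile $q$, define the linear form
\[
r_i[q](g)=-(Y+y_i)\,y(g)-\sum_{k=1}^mM_{ik}g_k .
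\]
This is \eqref{eq:grad} for $P(Y)=-Y$, without the proprietary terms. Call $g\ne0$ \emph{rigid} if the forms $t_S$ that vanish at $g$ have common kernel $\R g$.

\begin{lemma}\label{lem:real}
Let $\pi_S>0$ for all $S$. Let $q,\hat q$ be profiles such that each $\hat q_i-q_i$ is a positive multiple of a rigid vector $g^i$, and
\begin{equation}\label{eq:Gamma}
\Gamma_i:=-(\hat Y-Y+\hat y_i-y_i)\,y(g^i)+\sum_{k=1}^m(M_{ik}-\hat M_{ik})g^i_k>0 .
\end{equation}
Then there are markets with inverse demand $p_0-Y$, $p_0>0$, that have a pair of equilibria arbitrarily close to $q$ and $\hat q$.
\end{lemma}

\begin{proof}
Adding the same small positive vector to every strategy in both profiles preserves the hypotheses. So assume that all coordinates are positive.

For a profile $z$ let $d_i[z]=r_i[z]-r_i[q]$, and note that $d_i[\hat q](g^i)=\Gamma_i$. Choose a closed ball $\mathcal B$ of positive profiles around $\hat q$, so small that for all $z\in\mathcal B$ and all $i$,
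\[
\kappa_i(z):=\frac{d_i[z](g^i)}{\sum_St_S(g^i)^2}>0,
\]
and $t_S(z_i-q_i)$ has the sign of $t_S(g^i)$ whenever the latter is nonzero.

Let $\mathcal T_i=\{S:t_S(g^i)=0\}$. By rigidity, the positive semidefinite map $\xi\mapsto\sum_{S\in\mathcal T_i}t_S(\xi)\,t_S$ has kernel $\R g^i$. It is therefore an isomorphism from the orthogonal complement of $g^i$ onto the forms that vanish at $g^i$. The form $d_i[z]-\kappa_i(z)\sum_St_S(g^i)\,t_S$ vanishes at $g^i$. Hence there is a vector $\xi_i(z)$, continuous in $z$, such that
\[
d_i[z]=\sum_S\delta_{iS}\,t_S,\qquad
\delta_{iS}=\begin{cases}\kappa_i(z)\,t_S(g^i),&S\notin\mathcal T_i,\\ t_S(\xi_i(z)),&S\in\mathcal T_i.\end{cases}
\]
For small $\tau>0$ the map $z\mapsto\hat q+\tau\xi(z)$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $z$. At this point $t_S(z_i-q_i)=\tau\delta_{iS}$ for $S\in\mathcal T_i$. Thus, for every $S$, the numbers $\delta_{iS}$ and $t_S(z_i-q_i)$ are both positive, both negative or both zero.

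Now take $P(Y)=2^mK-Y$ and add $2^{m-1}K$ to every $G_k$. The first two terms of \eqref{eq:grad} become $r_i+K\sum_St_S$. The forms $t_S$ span all linear forms. So for large $K$ we can write
\[
r_i[q]+K\sum_St_S=\sum_S\sigma_{iS}\,t_S,\qquad\text{with }\sigma_{iS}>0\text{ and }\sigma_{iS}+\delta_{iS}>0 .
\]
If the proprietary latencies satisfy
\begin{equation}\label{eq:fit}
\pi_Sf_{i,S}\big(t_S(q_i)\big)=\sigma_{iS},\qquad\pi_Sf_{i,S}\big(t_S(z_i)\big)=\sigma_{iS}+\delta_{iS},
\end{equation}
then \eqref{eq:grad} vanishes in every direction at both $q$ and $z$, and both are equilibria.

It remains to fit the latencies. By the agreement of signs, \eqref{eq:fit} asks for $f(t_1)=f_1$ and $f(t_2)=f_2$ with positive data, where after relabeling either $t_1<t_2$ and $f_1<f_2$, or $t_1=t_2$ and $f_1=f_2$. Take
\[
\ell(t)=f_1+\varepsilon(t-2t_1)+C\big((t-t_1)^+\big)^3 .
\]
Then $f(t_1)=f_1$. If $t_2>t_1$, then $f(t_2)$ equals $f_1+2\varepsilon(t_2-t_1)$ plus a positive multiple of $C$. For small $\varepsilon>0$ we have $\ell(0)>0$, and some $C\ge0$ gives $f(t_2)=f_2$. This $\ell$ is convex and strictly increasing.
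\end{proof}

In the constructions below, $\eta\in(0,\frac12)$ is fixed and $n$ is a large integer. We use the latency
\[
H_{Z^*,b}(Z)=\frac Zn+\frac{bn^2}{3}\Big(\big(Z-Z^*+\tfrac1n\big)^+\Big)^3 .
\]
As $n\to\infty$, its value and slope tend to $(0,b)$ at $Z^*$, and to $(0,0)$ at any fixed smaller load. The vectors $\pm e_k$ with $k\ge1$ are rigid, because $t_\emptyset$ and the forms $t_{\{l\}}$ with $l\ne k$ vanish there.

\paragraph{Two bands.}
Let $G_1=G_2=H_{1+\eta,b}$, and take the following SPs.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
number&$q_i$&$\hat q_i$&$g^i$&$\lim_{n\to\infty}\Gamma_i$\\\hline
$1$&$\eta e_1$&$e_1$&$e_1$&$\eta b-(2-3\eta)$\\
$1$&$\eta e_2$&$e_2$&$e_2$&$\eta b-(2-3\eta)$\\
$n$&$(e_1+e_2)/n$&$e_0/n$&$e_0-e_1-e_2$&$1-2\eta$\\\hline
\end{tabular}
\end{center}
The load on each band falls from $1+\eta$ to $1$, while $Y=2+2\eta$ and $\hat Y=3$. The last column follows from \eqref{eq:Gamma}, since the only terms $M_{ik}$ or $\hat M_{ik}$ with a nonzero limit are $M_{ik}\to\eta b$ for the single SP on band $k$. The vector $e_0-e_1-e_2$ is rigid because $t_{\{1\}}$ and $t_{\{2\}}$ vanish there.

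With $b=2/\eta$ and $n$ large, Lemma~\ref{lem:real} applies. The ratio $\hat Y/Y=3/(2+2\eta)$ tends to $3/2$ as $\eta\to0$.

\paragraph{Three or more bands.}
Let $G_1=H_{1+2\eta,b_1}$, $G_2(Z)=b_2Z$, and $G_l(Z)=Z/n$ for $l\ge3$. Put $\bar e=e_3+\dots+e_m$, and take the following SPs.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
number&$q_i$&$\hat q_i$&$g^i$\\\hline
$n$&$2\eta e_1/n$&$0$&$-e_1$\\
$n$&$(1-\eta)e_1/n$&$(1-\eta)(e_2+\bar e)/n$&$e_2-e_1+\bar e$\\
$1$&$\eta e_1+e_2$&$(1+\eta)e_1+\bar e$&$e_1-e_2+\bar e$\\\hline
\end{tabular}
\end{center}
The vector $e_2-e_1+\bar e$ is rigid because $t_\emptyset$ and the forms $t_{\{1,l\}}$ with $l\ne1$ vanish there. The vector in the last row is rigid by symmetry.

The load on band 1 falls from $1+2\eta$ to $1+\eta$, and the load on band 2 falls from $1$ to $1-\eta$. The load on every other band rises from $0$ to $2-\eta$. Thus
\[
Y=2+2\eta,\qquad\hat Y=2+(m-2)(2-\eta),\qquad E:=\hat Y-Y>0 .
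\]
For the small SPs, $M_{i2}-\hat M_{i2}\to\eta b_2$. For the single SP, $M_{i1}-\hat M_{i1}\to\eta b_1$ and $M_{i2}-\hat M_{i2}=(1+\eta)b_2$. All other such differences tend to zero. The limits of $\Gamma_i$ in the three rows are therefore
\[
E,\qquad\eta b_2-(m-2)E,\qquad\eta b_1-(1+\eta)b_2-(m-2)(E+m-2).
\]
Choose $b_2$, then $b_1$, then $n$ large enough that every $\Gamma_i$ is positive. Lemma~\ref{lem:real} applies, and $\hat Y/Y$ tends to $m-1$ as $\eta\to0$.

In both cases, fix $\eta$ so that $\hat Y/Y>\rho$, and take the equilibria of Lemma~\ref{lem:real} close enough to preserve this inequality. A change of units gives $P(Y)=1-Y$. \qed

\end{document}
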